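# Choosing Flows to Measure: Random Designs That Approximate the Best Adaptive Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balance equations and bounds confine a linear quantity to an interval, and measurements shorten it. Data collection prioritization (DCP) asks which measurements to buy within a budget $B$. We give an approximation algorithm for DCP on real-valued network flows, and more generally on systems in which each unknown is bounded and appears in at most two equations, with coefficients $\pm1$. There is one linear quantity of interest, and each question reports one unknown. For a system of size $n$, the algorithm runs in expected polynomial time and draws a design of cost $O(\log^3 n)B$ before hearing any answer. In every world, the expected width it leaves is $O(\log n)$ times the worst-case width of the best adaptive policy with budget $B$. Repeating the draw makes the width guarantee certain, with the cost bound holding in expectation. No fixed design has such a guarantee in general. If an unknown may appear in three equations, no efficient algorithm achieves a polylogarithmic budget factor at any width factor, unless NP has randomized quasi-polynomial algorithms.

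## 1 Introduction

An ecologist wants to know how much of the carbon in a lake ends up in its fish. She knows who eats whom. She has rough bounds on each feeding rate, and she knows that what enters a population must leave it. These facts allow many assignments of flows to links, so they give her an interval rather than a number. Measuring one link takes a field campaign, and she can afford a few. The best campaigns may depend on the results of earlier ones, yet they may all have to be booked in the same season. *Can she compute, efficiently and in advance, a set of measurements that does nearly as well as the best sequential plan?*

Khalfin [11] calls problems of this kind *data collection prioritization* (DCP). He solves the static problem exactly by row generation, including on food webs. He also shows that, unless P = NP, no polynomial-time method approximates the optimal width in general at the same budget. This leaves open what a larger budget can buy, and whether the adaptive optimum can be approached efficiently. We answer both questions for flow networks, up to polylogarithmic factors.

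### 1.1 Drawing a design by lot

Suppose there are $k$ places to measure, and measuring at place $i$ leaves a width of $q_i$. The $q_i$ are unknown and sum to one. A sequential plan can search for a place where $q_i$ is small. A fixed design cannot, because the worst world puts all the weight on the places it chose. A place drawn uniformly at random leaves expected width $1/k$ in every world, with no search. Section 5 builds a flow network that behaves in this way. The example suggests looking for a distribution over designs, and our task is to compute a good one for an arbitrary network.

### 1.2 From cycles to potentials

Two flows that agree on the measured arcs differ by flow around unmeasured cycles. Each cycle that moves the quantity must therefore either be measured or be charged to the width. This gives a linear program with two lengths on each arc, a probability of measuring it and a charge. One program of this kind bounds all adaptive policies (Section 3).

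Rounding it is the main difficulty. A width is certified by node potentials that satisfy one inequality on each unmeasured arc. A nearly empty arc may carry a large flow in another world, so these inequalities must hold exactly, at every scale of the data. We construct the potentials as maxima of randomly perturbed local potentials (Section 4).

### 1.3 Contributions

The closest algorithmic work concerns exact determination. Chin, Chrobak, and Yan [5] approximate the largest number of flows that a budget of monitors can determine. Bennouna et al. [4] characterize the data that suffice to solve a linear program. At width zero, our problem amounts to deleting few equations so that a system of difference equations becomes consistent. Dabrowski et al. [6] give fixed-parameter algorithms for this, and Gupta and Talwar [9] give an $O(\log n)$-approximation for the related deletion problem for unique games, using cycle constraints. In optimal recovery, adaptivity is known to help on convex sets that are not symmetric [13]; see [12] for general bounds. We know of no earlier polylogarithmic guarantee for DCP on general flow networks at positive width. Our contributions are the following.

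(i) For one linear quantity on real-valued flows, we compute a random design within factors $O(\log^3 n)$ in cost and $O(\log n)$ in expected width of the best adaptive policy (Theorem 1). The factors do not depend on the magnitudes of the data.

(ii) We prove a rounding theorem that produces exactly feasible potentials from two arc lengths (Theorem 7).

(iii) We show that a single fixed design cannot achieve (i), and that allowing three equations per unknown rules it out under a standard complexity assumption (Section 5).

The rounding uses several known ideas: region growing [7], its hierarchical use [1], contraction of short arcs to remove the dependence on scale [3], competition between centers with random head starts [14], and the stability of a perturbed maximizer [10].

## 2 The problem class

### 2.1 Instances

A *two-equation instance* has the nonempty admissible set

$$\Omega=\{\omega\in\mathbb R^E: A\omega=b,\ \underline\omega\le\omega\le\overline\omega\},\tag{1}$$

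where $A$ has entries in $\{0,\pm1\}$ and at most two nonzero entries in each column. All data are rational and finite. The size $n\ge2$ is the number of rows plus the number of columns. The quantity of interest is $f^\top\omega$, where $f$ may have entries of both signs. The menu is a set $\mathcal A\subseteq E$. Question $e\in\mathcal A$ costs $c_e\ge0$ and reports $\omega_e$. We put $c_e=0$ off the menu.

Every flow network with arc bounds has this form. An uncertain supply is an arc from an extra node. A node's throughput becomes an arc once the node is split. For a reading with error at most $\delta$, subdivide the arc and replace its second half by two parallel arcs: one carries the reading and is in the menu, and the other has bounds $\pm\delta$. The credal set of joint distributions of two finite variables with interval marginals is also an instance, and its widths are differences of upper and lower previsions.

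### 2.2 Widths and the benchmark

A *design* is a set $S\subseteq\mathcal A$. In world $\omega$ it leaves the *fiber* $\{\omega'\in\Omega:\omega'_S=\omega_S\}$. Let $W(S,\omega)$ be the maximum minus the minimum of $f^\top\omega'$ over the fiber. The residual width of [11] is $W(S)=\max_\omega W(S,\omega)$.

A *policy* asks questions from the menu and may use earlier answers and random bits. In world $\omega$ it stops with a random set $S$ of asked questions. Our benchmark is

$$V_B=\inf\Big\{\sup_{\omega\in\Omega}\mathbb E\,W(S,\omega)\ :\ \text{policies with }\mathbb E\,c(S)\le B\text{ in every world}\Big\}.\tag{2}$$

It is at most the adaptive optimum of [11] at budget $B$, which is at most the static optimum.

### 2.3 The main theorem

**Theorem 1 (Approximating the adaptive optimum).** *There are $\alpha=O(\log n)$, $\beta=O(\log^3n)$, and an algorithm with expected polynomial running time that does the following. Given a two-equation instance and a budget $B$, it deterministically computes a number $\varepsilon\le2V_B$ and then draws a design $S$ with $c(S)\le\beta B$ and*

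$$\mathbb E\,W(S,\omega)\le\alpha\varepsilon\qquad\text{for every }\omega\in\Omega.$$

**Corollary 2 (Certain widths).** *Consider a two-equation instance.*

*(a) Draw and ask independent designs until the remaining width is at most $2\alpha\varepsilon$. In every world this policy ends with width at most $4\alpha V_B$, after at most two rounds in expectation and at expected cost at most $2\beta B$.*

*(b) Suppose that, for some $\kappa\ge2$, a world $\omega^0$ has every coordinate at least $(\overline\omega_e-\underline\omega_e)/\kappa$ away from both of its bounds. Then one can find in expected polynomial time a single design with $c(S)\le\beta B$ and $W(S)\le4\kappa\alpha V_B$.*

*Proof.* The remaining width is computed by two linear programs. By Markov's inequality, each round succeeds with probability at least $1/2$, which gives (a).

For (b), find $\omega^0$ by linear programming and draw until $W(S,\omega^0)\le2\alpha\varepsilon$. For any $\omega\in\Omega$, the point $\omega'=(\kappa\omega^0-\omega)/(\kappa-1)$ lies in $\Omega$. The map $\eta\mapsto\eta/\kappa+(1-1/\kappa)\omega'$ sends the fiber of $\omega$ into the fiber of $\omega^0$. Hence $W(S,\omega)\le\kappa W(S,\omega^0)$. □

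Part (b) approximates the static problem of [11] directly. With $m$ quantities, running (a) for each costs at most $2m\beta B$ in expectation, and brings the largest weighted width within a factor $4\alpha$ of its adaptive optimum.

### 2.4 Normal form

**Lemma 3 (Reduction to uncapacitated flows).** *It suffices to prove Theorem 1 for bounded nonempty sets $\Omega=\{\omega\ge0:A\omega=b\}$, where $A$ is the incidence matrix of a loopless directed graph.*

*Proof.* We first pass to the standard double cover. Write each equation twice, once negated, and split each unknown into two copies with the same bounds and the same cost. Each original occurrence of an unknown now gives one coefficient $+1$ and one coefficient $-1$, and we assign these to different copies. If the unknown had two occurrences, we do so in such a way that each copy receives one $+1$ and one $-1$. After appending the negated sum of all equations, the matrix is an incidence matrix.

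Averaging the two copies maps the new admissible set into $\Omega$, and $\omega\mapsto(\omega,\omega)$ maps $\Omega$ into the new set. Take $f$ of the average as the new quantity. Any original policy can be simulated by asking both copies, so the new benchmark at budget $2B$ is at most $V_B$. Conversely, given a new design $\tilde S$, ask each unknown that has a copy in $\tilde S$. This costs no more, and the width in $\omega$ is at most the new width in $(\omega,\omega)$.

Next, replace each arc $e=(u,v)$ by a node with supply $\overline\omega_e-\underline\omega_e$. Give this node an arc to $v$ carrying $\omega_e-\underline\omega_e$ and an arc to $u$ carrying $\overline\omega_e-\omega_e$, and adjust $b$. The first arc inherits $f_e$, $c_e$, and membership in the menu. The second has $f$-value zero and is off the menu. This is an affine change of coordinates. The size remains $O(n)$. □

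In Sections 3 and 4 the instance is in normal form, and $n$ counts its nodes and arcs. For a *potential* $p$ on the nodes and an arc $e=(u,v)$, write $(\nabla p)_e=p_v-p_u$. We choose signs so that $\nabla p=A^\top p$. Then $\omega^\top\nabla p=b^\top p$ in every world.

## 3 A relaxation of all policies

Walks and components ignore arc directions. For a walk $C$, the number $f(C)$ adds $f_e$ for each forward step and subtracts it for each backward step. For nonnegative lengths such as $y$ and $r$ below, $y(C)$ and $r(C)$ are unsigned sums over the steps.

**Lemma 4 (Widths from potentials).** *$W(S,\omega)$ is the minimum of $\sum_{e\notin S}\omega_e(\nabla p^+-\nabla p^-)_e$ over potentials with $\nabla p^-\le f\le\nabla p^+$ on the arcs outside $S$.*

*Proof.* Let $T=E\setminus S$. The fiber is $\{\omega'_T\ge0:A_T\omega'_T=A_T\omega_T\}$. By duality, the maximum of $f_T^\top\omega'_T$ over it is $\min\{\omega_T^\top A_T^\top p:A_T^\top p\ge f_T\}$. Treat the minimum in the same way and subtract. □

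Our relaxation has variables $y\in[0,1]^E$ and a potential $\rho$:

$$\begin{aligned}\lambda=\min\ \ & b^\top\rho\\ \text{s.t.}\ \ & r=\nabla\rho\ge0,\qquad c^\top y\le B,\qquad y_e=0\ \ (e\notin\mathcal A),\\ & |f(C)|\,(1-y(C))\le r(C)\quad\text{for every closed walk }C\text{ of at most }n\text{ steps}.\end{aligned}\tag{3}$$

**Lemma 5 (The relaxation bounds every policy).** $0\le\lambda\le V_B$.

*Proof.* The objective equals $r^\top\omega\ge0$ for any world $\omega$. Let $P$ be the polyhedron of pairs $(y,g)$ with $g\ge0$ that satisfy the constraints on $y$ and the walk constraints with $g$ in place of $r$. We do not require $g$ to be a gradient.

Fix a world $\omega$. For a design $S$, take optimal potentials in Lemma 4. Let $g^S=\nabla p^+-\nabla p^-$ outside $S$ and $g^S=0$ on $S$. Then $(\mathbf 1_S,g^S)$ satisfies every walk constraint. Indeed, if $C$ meets $S$, the left side is not positive. Otherwise $f(C)=(f-\nabla p^-)(C)$, and $0\le f-\nabla p^-\le g^S$ along $C$.

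Average these pairs over the final set $S$ of a policy that is feasible in (2). The result is a point of $P$ with $g^\top\omega=\mathbb E\,W(S,\omega)$. Thus $\max_\Omega\inf_P g^\top\omega\le V_B$. Since $\Omega$ is compact and both sets are convex, the minimax theorem gives $\inf_P\max_\Omega g^\top\omega\le V_B$. Finally, $\max_\Omega g^\top\omega=\min\{b^\top\rho:\nabla\rho\ge g\}$, and raising $g$ to $\nabla\rho$ preserves the walk constraints. □

**Lemma 6 (Approximate row generation).** *In polynomial time one can find $(y,\rho)$ with $b^\top\rho\le2V_B$ that satisfies the constraints of (3) other than the walk constraints, together with*

$$|f(C)|\le4\,r(C)\qquad\text{for every closed walk }C\text{ with }y(C)\le\tfrac12.\tag{4}$$

*Proof.* Given a candidate that meets the other constraints, put $\hat y_e=\lceil4ny_e\rceil$. By dynamic programming, maximize $f(C)-4r(C)$ over closed walks with at most $n$ steps and $\hat y(C)\le3n$.

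If the maximum is positive, the maximizer has $y(C)\le3/4$ and violates (3). Otherwise we *accept* the candidate. In that case (4) holds for simple cycles, since $y(C)\le1/2$ implies $\hat y(C)\le3n$. It then holds for all closed walks, which decompose into simple cycles and back-and-forth steps.

The ellipsoid method, given a separation oracle for a polyhedron with constraints of polynomial encoding length, finds a point of it or proves it empty in polynomial time [8]. Run it on (3) with the added constraint $b^\top\rho\le t$. Use the test above as the oracle, and stop at the first accepted point. Every returned constraint is valid, so the run finds an accepted point whenever $t\ge\lambda$. The value $\lambda$ is zero or lies in $[2^{-Q},2^Q]$ for a polynomially bounded $Q$. Try $t=0,2^{-Q},2^{1-Q},\dots$ in order. The first success has $t\le2\lambda$. □

## 4 Rounding

**Theorem 7 (One-sided rounding).** *Let $y\in[0,1]^E$ and $r=\nabla\rho\ge0$ be rational and satisfy (4). In expected polynomial time one can draw a set $S\subseteq\{e:y_e>0\}$ and a potential $p$ such that $\nabla p\ge f$ outside $S$,*

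$$\mathbb E\,c(S)\le O(\log^3n)\,c^\top y,\qquad\text{and}\qquad\mathbb E\big[(\nabla p-f)_e\,\mathbf 1\{e\notin S\}\big]\le O(\log n)\,r_e\quad\text{for every arc }e.$$

The proof occupies Sections 4.1–4.4. Throughout, $\theta=1/128$.

### 4.1 A coarse cut

The values of $r$ may span many more than $\log n$ scales. A preliminary cut will let each arc take part in only a few of them. Let $G_t$ be the graph of arcs with $r_e\le t$.

**Lemma 8 (Coarse cut).** *In polynomial time one can find $S_0$ with $c(S_0)=O(\log^2n)\,c^\top y$ that contains every arc with $y_e>\theta$ and none with $y_e=0$, and has the following property. For every $t$, any two nodes connected in $G_t-S_0$ are joined in $G_t$ by a path of $y$-length at most $\theta$.*

*Proof.* Let $\Gamma=c^\top y$. Start with $S_0=\{e:y_e>\theta\}$, of cost at most $\Gamma/\theta$. Process the values $t$ of $r$ in decreasing order, measuring distances by $y$ in $G_t$.

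Suppose a component $H$ of $G_t-S_0$ contains two nodes at distance greater than $\theta$. For one of them, the ball of radius $\theta/2$ contains at most half the nodes of $H$. For $s\le\theta/2$, let $H_s$ be the nodes of $H$ within distance $s$ of it. Let $\operatorname{cut}(s)$ be the cost of the arcs of $H$ with exactly one end in $H_s$. Let $\operatorname{vol}(s)$ be $\Gamma/n$ plus the sum of $c_ey_e$ over the arcs of $H$ with an end in $H_s$. Then

$$\Gamma/n+\int_0^s\operatorname{cut}(\sigma)\,d\sigma\le\operatorname{vol}(s)\le(n+1)\Gamma/n.$$

Hence some $s$ satisfies $\operatorname{cut}(s)\le(2/\theta)\ln(n+1)\operatorname{vol}(s)$. Otherwise the left side of the display would grow by more than a factor $n+1$ on $[0,\theta/2]$. (If $\Gamma=0$, every such cut is free.) Add this cut to $S_0$ and repeat. An arc with $y_e=0$ is never cut.

Components only split during the process, so there are at most $n$ cuts. An arc contributes to a chosen volume only when the component of one of its ends at least halves, which happens at most $2\log_2n$ times. Summing gives the cost bound. Later deletions preserve the property at earlier values of $t$. □

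### 4.2 Levels

Let $\Delta_0$ be half the smallest positive entry of $r$, or $1$ if there is none. For integers $j$, set

$$\Delta_j=2^j\Delta_0,\qquad E_j=\{e\notin S_0:r_e\le\theta\Delta_j\},\qquad L=\lceil2\log_2n\rceil.$$

Let $J$ be the least integer $J\ge L$ with $E_{J-L}=E\setminus S_0$. It is polynomial in the input length. The *levels* are $0,\dots,J$. For $e\notin S_0$, let $k(e)$ be the first level $j$ with $e\in E_j$.

We now remove from each level the lengths that it does not need. A *core* of level $j$ is a component of $E_{j-L}$ that contains more than half the nodes of its component of $E_j$; isolated nodes count as components. For $e\in E_j$, put $y^j_e=0$ if both ends of $e$ lie in a core of level $j$, and $y^j_e=y_e$ otherwise.

For an arc $e=(u,v)$ let $I_e=[\rho_u,\rho_v]$, and let $Z_j=\bigcup_{e\in E_j}I_e$. Writing $|\cdot|$ for length on the real line, put

$$\rho^j_v=\big|(Z_j\setminus Z_{j-L})\cap(-\infty,\rho_v]\big|,\qquad r^j=\nabla\rho^j.$$

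Thus $r^j_e=|I_e\cap(Z_j\setminus Z_{j-L})|$ lies in $[0,r_e]$.

Let $d_j$ be the distance in $E_j$ under the lengths $y^j+r^j/\Delta_j$. Let $D_j$ be the distance in the whole graph under the *level-$j$ lengths* $y+r/\Delta_j$. The ends of an arc of $E_j$ are within $d_j$-distance $2\theta$. Also, $d_J=0$ on each component of $E\setminus S_0$, because each such component is its own core and $\rho^J=0$.

**Lemma 9 (Few levels per arc).** *We have $D_j\le d_j+3\theta$ at every level. For every $e\notin S_0$,*

$$\sum_{j=0}^Jr^j_e\le L\,r_e,\qquad\sum_{j=k(e)}^Jy^j_e\le L(1+\log_2n)\,y_e.\tag{5}$$

*Proof.* For $e\in E_j$ we have $r_e-r^j_e\le|Z_{j-L}|\le n\theta\Delta_{j-L}\le\theta\Delta_j/n$. Take a simple $d_j$-shortest path. It meets at most one core. If it meets one, replace the part between its first and last core nodes by a simple path given by Lemma 8 with $t=\theta\Delta_{j-L}$. The replacement has level-$j$ length at most $2\theta$. On the other arcs $y^j=y$, and passing from $r^j$ to $r$ adds at most $\theta$ to the length. This proves the first claim.

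The sets $Z_j$ increase with $j$, so each real number lies in at most $L$ of the sets $Z_j\setminus Z_{j-L}$. This gives the first sum.

For the second sum, suppose $j\ge k(e)+L$ and $y^j_e\ne0$. Then the component of $e$ at least doubles between $E_{j-L}$ and $E_j$. This happens at most $\log_2n$ times in each residue class modulo $L$. At most $L$ other levels remain. □

Let $F_j(z,v)$ be the value of $f$ along a fixed $D_j$-shortest path from $z$ to $v$. Condition (4) implies:

$$\text{a closed walk of level-}j\text{ length at most }\tfrac14\text{ has }|f(C)|\le\Delta_j,\text{ and has }f(C)=0\text{ if }j=0.\tag{6}$$

The last part holds because such a walk at level $0$ uses only arcs with $r_e=0$. Say that $z$ is *near* $v$ at level $j$ if $d_j(z,v)\le4\theta$. In that case $D_j(z,v)\le7\theta$.

### 4.3 Gluing by noisy maxima

Set $h=\lceil\log_2(2n)\rceil$, $\delta_j=\Delta_j/h$, and $K=8/\theta$. Independently for each level $j<J$, make two independent draws.

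- Draw $U_j$ uniformly from $[0,1)$.
- Draw a vector $\xi_j$, indexed by the nodes, with independent entries satisfying $\Pr(\xi_j(z)=i)=2^{-i-1}$ for $i\ge0$, conditioned on all entries being less than $h$. The conditioning event has probability at least $1/2$.

For $z$ and $v$ in the same component of $E_j$, define

$$t_j(z,v)=\delta_j\left\lfloor\frac{K\big(\rho^j_v-\Delta_jd_j(z,v)\big)}{\delta_j}+U_j\right\rfloor-K\rho^j_v.\tag{7}$$

This is within $\delta_j$ of $-K\Delta_jd_j(z,v)$, so it penalizes a distant center $z$. The floor turns small changes along an arc into rare jumps. The term $\rho^j_v$ inside it ensures that only $y$ can cause a downward jump.

For $z$ near $v$ at level $0$, put $\psi_0(z,v)=F_0(z,v)$. For $z$ near $v$ at level $j+1$, put

$$\psi_{j+1}(z,v)=\max_{z'\text{ near }v\text{ at level }j}\big\{F_{j+1}(z,z')+\psi_j(z',v)+\delta_j\xi_j(z')+t_j(z',v)\big\}.\tag{8}$$

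**Lemma 10 (Maximizers stay close).** *For every outcome, $|\psi_j(z,v)-F_j(z,v)|\le4\Delta_j$ wherever $\psi_j$ is defined. Every maximizer $z'$ in (8) has $d_j(z',v)\le2\theta$.*

*Proof.* We use induction on $j$. The paths defining $F_{j+1}(z,z')$, $F_j(z',v)$, and $F_{j+1}(z,v)$ form a closed walk. Its level-$(j+1)$ length is at most $14\theta+7\theta+7\theta<1/4$. By (6) and the induction hypothesis, the term for $z'$ in (8) differs from

$$F_{j+1}(z,v)-K\Delta_jd_j(z',v)$$

by at most $2\Delta_j+4\Delta_j+\Delta_j+\delta_j\le8\Delta_j$. The choice $z'=v$ is available. So the maximum is within $8\Delta_j=4\Delta_{j+1}$ of $F_{j+1}(z,v)$, and a maximizer has $Kd_j(z',v)\le16$. □

Choose a root in each component of $E\setminus S_0$. Let $z_J(v)$ be the root of the component of $v$, and put $\psi(v)=\psi_J(z_J(v),v)$. Our potential is

$$p_v=\psi(v)+K\sum_{j=0}^{J-1}\rho^j_v+3K\rho_v.\tag{9}$$

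For $j=J-1,\dots,0$, let $z_j(v)$ be the first maximizer, in a fixed order, in the formula for $\psi_{j+1}(z_{j+1}(v),v)$.

Unrolling (8) gives the following. Whenever $z_J=z_J(v)$ and $z_j$ is near $v$ at level $j$ for $k\le j<J$,

$$\psi(v)\ge\psi_k(z_k,v)+\sum_{j=k}^{J-1}\big[F_{j+1}(z_{j+1},z_j)+\delta_j\xi_j(z_j)+t_j(z_j,v)\big],\tag{10}$$

with equality for $z_j=z_j(v)$.

The center $z_j(v)$ depends on $U_j$, so it might favor a center whose floor is about to jump. The noise $\xi_j$ limits this effect.

**Lemma 11 (Selection bias).** *For every node $v$, level $j<J$, and nonnegative measurable function $\phi$,*

$$\mathbb E\,\phi(z_j(v),U_j)\le8\max_{z\text{ near }v\text{ at level }j}\mathbb E\,\phi(z,U_j).$$

*Proof.* Fix the draws at all other levels. By (10), $z_j(v)$ maximizes a score $a(z)+\delta_j\xi_j(z)+t_j(z,v)$, where $a$ depends on neither $\xi_j$ nor $U_j$.

Let $\xi_j$ temporarily have its unconditioned law, and let $q(z)$ be the probability that $z$ is the unique maximizer when $U_j=0$. Then $\sum_zq(z)\le1$. Changing $U_j$ from any value to $0$ lowers each score by $0$ or $\delta_j$. Suppose $z$ is a maximizer at some value of $U_j$. After adding $2$ to $\xi_j(z)$, it is the unique maximizer at $U_j=0$. This addition is injective and divides probabilities by $4$.

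Restoring the conditioning at most doubles a probability. So $\Pr(z_j(v)=z\mid U_j)\le8q(z)$. Multiply by $\phi(z,U_j)$, sum over $z$, and take expectations. □

### 4.4 Proof of Theorem 7

Fix an arc $e=(u,v)\notin S_0$ and write $k=k(e)$. For $k\le j<J$ and $z$ in the component of $e$ in $E_j$, let $X_j(z)$ be the floor in (7) at $v$ minus the floor at $u$. Thus

$$t_j(z,v)-t_j(z,u)=\delta_jX_j(z)-Kr^j_e.$$

For fixed $z$, the integer $X_j(z)$ has mean

$$\mu=\frac K{\delta_j}\Big(r^j_e-\Delta_j\big(d_j(z,v)-d_j(z,u)\big)\Big),$$

and it never has the sign opposite to $\mu$. The two distances differ by at most $y^j_e+r^j_e/\Delta_j$. Therefore its negative and positive parts satisfy

$$\mathbb E\,X_j(z)^-\le Kh\,y^j_e,\qquad\mathbb E\,X_j(z)^+\le Kh\,y^j_e+2Kr^j_e/\delta_j.\tag{11}$$

*The bottom level.* We claim that if $z$ is near both $u$ and $v$ at level $k$, then

$$|\psi_k(z,v)-\psi_k(z,u)-f_e|\le3Kr_e.\tag{12}$$

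The paths from $z$ and the arc $e$ form a closed walk of level-$k$ length at most $16\theta$. If $r_e=0$, then $k=0$, and the left side vanishes by (6). Otherwise $k\ge1$ and $\Delta_k<2r_e/\theta$. Then (6) and Lemma 10 bound the left side by $9\Delta_k\le3Kr_e$.

*Comparing the two ends.* For $j\ge k$ we have $d_j(u,v)\le2\theta$. By Lemma 10, $z_j(u)$ is then near $v$ and $z_j(v)$ is near $u$. So we may use the centers of $u$ in (10) for $v$, and the centers of $v$ in (10) for $u$. Subtracting the corresponding equalities and using (9) and (12) gives

$$\sum_{j=k}^{J-1}\delta_jX_j(z_j(u))\ \le\ (\nabla p-f)_e\ \le\ \sum_{j=k}^{J-1}\delta_jX_j(z_j(v))+K\sum_{j=0}^{k-1}r^j_e+6Kr_e.\tag{13}$$

*The design.* Call a level $j\in[k,J)$ *thin* for $e$ if $r^j_e<\Delta_jy^j_e$. Let $S$ consist of $S_0$ and every arc $e$ for which

- $X_j(z_j(u))<0$ at some level $j\in[k,J)$, or
- $X_j(z_j(v))>0$ at some thin level.

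By (13), $\nabla p\ge f$ outside $S$. If $y_e=0$, then $\mu\ge0$ for every $z$ and no level is thin, so $e\notin S$.

By Lemma 11 and (11), at level $j$ the first event has probability at most $8Khy^j_e$, and the second at most $24Khy^j_e$. By (5),

$$\Pr(e\in S)\le32KhL(1+\log_2n)\,y_e=O(\log^3n)\,y_e.$$

Adding $c(S_0)$ gives the cost bound.

When $e\notin S$, thin levels contribute nothing positive to the right side of (13). At every other level $j\ge k$, Lemma 11 and (11) give $\mathbb E\,\delta_jX_j(z_j(v))^+\le24Kr^j_e$. By (5) again,

$$\mathbb E\big[(\nabla p-f)_e\mathbf 1\{e\notin S\}\big]\le(24KL+6K)\,r_e=O(\log n)\,r_e.$$

The tables in (8) have $O(n^2J)$ entries. The fractions in (7) have a common denominator of polynomial length. So $U_j$ can be drawn from a finite grid without changing the joint law of the floors. The vectors $\xi_j$ can be drawn by rejection. □

### 4.5 Proof of Theorem 1

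Compute $(y,\rho)$ by Lemma 6 and let $\varepsilon=b^\top\rho\le2V_B$. Apply Theorem 7 to $f$ and to $-f$, and let $S$ be the union of the two sets. It lies in the menu, and $\mathbb E\,c(S)=O(\log^3n)B$.

We obtain potentials with $\nabla p^-\le f\le\nabla p^+$ outside $S$. By Lemma 4, in every world,

$$\mathbb E\,W(S,\omega)\le O(\log n)\sum_e\omega_er_e=O(\log n)\,\varepsilon.$$

Redraw whenever $c(S)$ exceeds twice the bound on its mean. A draw is kept with probability at least $1/2$, so each expected width at most doubles. Lemma 3 completes the proof. □

## 5 What cannot be improved

### 5.1 Fixed designs

The next example is in the spirit of Novak's examples of adaptive gains on convex classes [13]. It shows that randomization cannot be dropped from Theorem 1.

**Proposition 12 (Fixed designs can lose a polynomial factor).** *For every $k=2^d$ with $d\ge1$, there is a flow network of size $O(k)$ with unit question costs in which $V_{d+1}\le1/k$, while every nonempty design has $W(S)\ge1/|S|$. For a nonempty fixed design, the product of the budget factor and the width factor relative to $V_{d+1}$ is therefore $\Omega(n/\log n)$.*

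*Proof.* Take a complete binary tree directed away from its root, with leaves $1,\dots,k$, and a directed path $a_0\to a_1\to\dots\to a_k$. Leaf $i$ has arcs to $a_{i-1}$ and $a_i$. Add a return arc $a_k\to a_0$, whose flow $x$ is the quantity of interest. The root supplies one unit and $a_k$ absorbs it. All bounds are $[0,2]$. The menu consists of the tree arcs and the path arcs.

Let $q_i$ be the flow into leaf $i$, and let $\sigma_i\in[0,q_i]$ be the part it sends to $a_{i-1}$. The arc $a_{i-1}\to a_i$ carries

$$x+\sum_{i'<i}q_{i'}+\sigma_i.\tag{14}$$

A policy descends the tree, asking for the flow to the left child and moving to the child with less flow. After $d$ questions it knows a leaf $i$ with $q_i\le1/k$, and it knows $\sum_{i'<i}q_{i'}$. Asking (14) then leaves width at most $1/k$.

For a fixed $S$, choose a nonempty set $I$ of at most $|S|$ indices that includes those of all asked path arcs. Spread $q$ uniformly over $I$. The world with $\sigma=0$ and $x=1/|I|$ gives the same answers as the world with $\sigma=q$ and $x=0$. □

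### 5.2 Two equations and three

Say that an algorithm has *budget factor* $\beta$ if, whenever $V_B=0$, it reaches width zero almost surely at expected cost at most $\beta B$ in every world. It may be adaptive. Any guarantee with a finite width factor implies a guarantee of this form.

We use two known results about deleting the fewest equations to make a rational linear system consistent.

- For systems of encoding length $N$, approximation within $2^{\log^{1/3}N}$ is NP-hard under quasi-polynomial reductions [2].
- Under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish weighted systems of equations $p_v-p_u=f_e$ that are $(1-\eta)$-satisfiable over the integers from those that are at most $\eta$-satisfiable over the reals [15].

**Proposition 13 (Hardness at every width factor).** *Consider algorithms with expected polynomial running time.*

*(a) If the columns of $A$ in (1) may have three nonzero entries, no algorithm has a polylogarithmic budget factor, unless NP has randomized quasi-polynomial algorithms.*

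*(b) Under the Unique Games Conjecture, no algorithm has a constant budget factor on two-equation instances, unless NP has randomized polynomial algorithms.*

*Proof.* Given a system $A^\top p=f$, let $\Omega=\{\omega:A\omega=0,\ -1\le\omega\le1\}$. Its unknowns correspond to the equations of the system. We have $W(S,0)=0$ exactly when $f$ is orthogonal to $\{\omega:A\omega=0,\ \omega_S=0\}$. This holds exactly when the equations outside $S$ are consistent, and in that case $W(S)=0$. Running the algorithm in the world $0$ therefore approximates the deletion problem within a factor $O(\beta)$, with constant probability. This proves (b).

For (a), clear denominators and compute each left side by repeated addition, using auxiliary variables. Each auxiliary variable is defined by an equation with at most three coefficients $\pm1$, and these definitions are left off the menu. Each original equation becomes an equation in one variable, with cost one. Try every integer budget up to the number of original equations and keep the smallest valid deletion set. □

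## 6 Limitations

The world is fixed before the design is drawn. This is the natural order for a lake or a road network, but it excludes an adversary who sees the draw. Corollary 2(a) makes the width certain by allowing further rounds. Corollary 2(b) makes it certain in one round, but only with a loss that depends on $\kappa$. We do not approximate the static optimum by a single fixed design on all networks.

The unknowns are real and the coefficients are $\pm1$. The minimax step in Lemma 5 needs convexity, so the theorem does not cover integer flows or binary variables for the existence of links. Flows with gains and general totally unimodular systems are also not covered. With several quantities, our cost bound grows linearly in their number.

Finally, we have not shown that the exponents of the logarithms are optimal. The constants in the rounding are large, and we report no computational study.
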